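\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hearts}{\heartsuit}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rules}{\mathsf{R}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\hgt}{\mathsf{ht}}
\renewcommand{\bar}{\overline}

\begin{document}

\title[The Coalgebraic $\mu$-Calculus without Automata]
{Tableaux and Small Models for the Coalgebraic $\mu$-Calculus
without Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
C\^irstea, Kupke and Pattinson proved that a clean, guarded sequent of
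the coalgebraic $\mu$-calculus has either a model of exponential size
or a finite closed tableau, and not both. They assume monotone
modalities and a set of modal rules that is one-step sound and
complete and closed under contraction. If the rules are also
exponentially tractable, satisfiability is in \textsc{Exptime}. We
give a short, self-contained proof of these results that uses neither
automata nor the theory of parity games. Closed tableaux come from
Ramsey's theorem, small models from a filtration, and the algorithm is
a single elimination loop. Guardedness is not needed, provided that a
trace is judged by the fixpoints it unfolds.
\end{abstract}

\maketitle

\section{Introduction}

The coalgebraic $\mu$-calculus adds least and greatest fixpoints to
any modal logic whose operators are monotone predicate liftings. It
covers fixpoint logics over Kripke frames, Markov chains, game frames
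and neighbourhood frames. Its basic theorem is due to C\^irstea, Kupke
and Pattinson \cite[Theorem~5.18, Corollaries~5.19 and~6.5]{CKP}.
Suppose that the modalities are axiomatised by rules that are one-step
sound and complete and closed under contraction. Then a clean, guarded
sequent is satisfiable iff it has no closed tableau, iff the
existential player wins the tableau game, and in that case it has a
model of exponential size. For exponentially tractable rules, these
conditions can be decided in exponential time.

The difficulty lies in the passage from infinite objects to finite
ones. A closed tableau has to be a finite graph, and the decision
procedure needs a search space of exponential size. The proof in
\cite{CKP} obtains both by determinising an automaton that looks for
bad traces. It also needs the positional determinacy of parity games,
an algorithm that solves them, a model-checking game, and a
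translation of strategies between that game and the tableau game.

Here we prove the same theorem, under the same assumptions on the
rules, without any of these tools (Theorems~\ref{thm:main},
\ref{thm:small} and~\ref{thm:exptime}). We attach ordinal \emph{ranks}
to formulas, in the usual way, and then make the passage to finite
objects by two short arguments about the relative order of these
ordinals.

The first argument yields closed tableaux. An unsatisfiable sequent
has a well-founded refutation in which the choice of rule depends on
ranks that are natural numbers. By Ramsey's theorem there is an
infinite set of numbers on which this choice depends only on how the
ranks are ordered. The finitely many orderings are the nodes of a
closed tableau.

The second argument yields small models. We list the ordinals that
occur at a state in a queue, and for each order pattern of a queue we
keep the state with the lexicographically least queue. This filtration
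gives a model of exponential size whose ranks are exponentially
bounded integers. Satisfiability can therefore be decided by deleting
ranked sequents that fail a local test.

Besides elementary facts about substitution, negation and monotone
fixpoints, we import only K\"onig's lemma and Ramsey's theorem.
Neither argument uses guardedness. So the calculus of \cite{CKP} is
also sound and complete for unguarded sequents, as conjectured there,
if a trace is judged by the fixpoints that it unfolds
(Remark~\ref{rem:defs}).

\medskip\noindent\textbf{Related Work.}
The most streamlined earlier proof of the \textsc{Exptime} bound that
we know is by Hausmann and Schr\"oder \cite{HS}. It covers unguarded
formulas, as \cite{FL} does for Kripke frames, and it replaces rules
by a test for one-step satisfiability. Like \cite{CKP}, it follows
\cite{NW} and relies on a model-checking game, determinisation and a
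parity game. Another automata-theoretic treatment is \cite{FLV}.

Our ingredients have the following sources. Ranks are the signatures
of Streett and Emerson \cite{SE}, or the well-annotations of Kozen
\cite{Koz}, and Section~\ref{sec:rank} is standard. Kozen combines
them with well-quasi-orders to get finite models, without an
exponential bound, and Studer \cite{Stu} derives non-wellfounded proof
trees from fixpoint approximants. Making a strategy independent of
auxiliary ordinals by means of a homogeneous set is the idea of
Martin's proof of analytic determinacy \cite{Mar}. The ordering that
we compute along a tableau path is that of the reduced split trees of
\cite{MS,KW}. Our update of queues is the pruning step in the
determinisation construction of L\"oding and Pirogov \cite{LP},
applied to the ordinals of a model. Lexicographic minimisation of
ordinals in order of age is familiar from proof systems with names
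\cite{Jun,Sti}. The elimination procedure follows Pratt \cite{Pra}.
Bounded counters are used in a similar way in \cite{KV,SF}, where the
bound is obtained from determinisation. What we believe to be new are
the two arguments themselves, in Sections~\ref{sec:game}
and~\ref{sec:small}.

\section{The Coalgebraic $\mu$-Calculus}

We use the syntax and semantics of \cite{CKP}. Let $\Lambda$ be a set
of modal operators with finite arities, and let $\bar\Lambda$ consist
of their formal duals. Formulas are given by
\[ A,B ::= p \mid \bar p \mid A\land B \mid A\lor B \mid
   \hearts(A_1,\dots,A_\ell) \mid \mu p.A \mid \nu p.A, \]
where $p$ is a variable, $\hearts\in\Lambda\cup\bar\Lambda$ has arity
$\ell$, and $\bar p$ does not occur under a binder for $p$. The
negation $\bar A$ is obtained by dualising all connectives,
modalities, binders and free literals. Literals and modal formulas
$\hearts(A_1,\dots,A_\ell)$ are called \emph{atomic}.

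Throughout, we fix a \emph{monotone $\Lambda$-structure}. This is a
set functor $T$ with maps
$\sem\hearts_X\colon\Pow(X)^\ell\to\Pow(TX)$ for $\hearts\in\Lambda$
that are monotone in each argument and natural in $X$. Naturality
means that, for $f\colon X\to Y$ and $\xi\in TX$,
\[ Tf(\xi)\in\sem\hearts_Y(U_1,\dots,U_\ell) \iff
   \xi\in\sem\hearts_X(f^{-1}U_1,\dots,f^{-1}U_\ell). \]
The duals
$\sem{\bar\hearts}_X(U_1,\dots,U_\ell)=
TX\setminus\sem\hearts_X(X\setminus U_1,\dots,X\setminus U_\ell)$ are
again monotone and natural. A \emph{model} $(X,\gamma,h)$ consists of
a map $\gamma\colon X\to TX$ and a valuation $h$ of the variables by
subsets of $X$. The truth set $\sem A\subseteq X$ is defined as usual
for literals, connectives and fixpoints, and
\[ \sem{\hearts(A_1,\dots,A_\ell)}=
   \gamma^{-1}\bigl(\sem\hearts_X(\sem{A_1},\dots,\sem{A_\ell})\bigr). \]
We have $\sem{\bar A}=X\setminus\sem A$.

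\begin{exa}\label{exa:K}
For $T=\Pow$, $\Lambda=\{\Box\}$ and $\sem\Box_X(U)=\Pow(U)$ we obtain
the modal $\mu$-calculus, with $\Diamond=\bar\Box$. Other instances
are listed in \cite[Example~2.1]{CKP}.
\end{exa}

A \emph{sequent} is a finite set of formulas, read conjunctively. It
is \emph{clean} if no variable is bound twice or is both free and
bound; this can always be arranged by renaming. It is \emph{guarded}
if a modality separates each bound occurrence of a variable from its
binder.

From now on, $\Gamma$ is a clean sequent. We list its fixpoint
subformulas as $\eta_1p_1.B_1,\dots,\eta_dp_d.B_d$, where
$\eta_i\in\{\mu,\nu\}$, so that each precedes those nested inside it.
For a subformula $B$ of $\Gamma$, let $B^*$ be the result of replacing
each free occurrence of any $p_i$ by $F_i$, where recursively
$F_i=(\eta_ip_i.B_i)^*$. The \emph{closure} $\Cl$ is the set of all
these $B^*$. Its fixpoint formulas are exactly $F_1,\dots,F_d$, and
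unfolding $F_i$ gives $B_i^*$.

The \emph{components} of a conjunction or disjunction are its two
arguments, and the only component of $F_i$ is $B_i^*$. The closure
contains $\Gamma$, and it contains the components and the modal
arguments of its members. We put
\[ n=|\Cl|, \qquad m=nd\le n^2, \]
and read $0^0$ as $1$. The closure in \cite{CKP} contains ours, so
bounds in terms of $n$ also hold for the parameter used there.

\section{Rankings}\label{sec:rank}

We first describe truth by local conditions. Each formula carries one
ordinal for every bound variable. Unfolding $F_i$ releases the
ordinals with index above $i$, and if $F_i$ is a least fixpoint it
forces the $i$-th ordinal to decrease.

\begin{defi}
A \emph{rank} is a $d$-tuple of ordinals, and $b\le a$ denotes the
pointwise order. For $C\in\Cl$ we define $b\preceq_C a$ as follows. If
$C$ is not a fixpoint formula, it means $b\le a$. If $C=F_i$, it means
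that $b_k\le a_k$ for all $k\le i$, and that $b_i<a_i$ in case
$\eta_i=\mu$.
\end{defi}

\begin{defi}
A \emph{ranking} of a model $(X,\gamma,h)$ is a set $L$ of triples
$(x,C,a)$, with $x\in X$, $C\in\Cl$ and $a$ a rank, each of which
satisfies the following conditions.
\begin{itemize}
\item[(R1)] If $C$ is a literal, then $C$ is true at $x$.
\item[(R2)] If $C$ is a conjunction or a fixpoint formula, then for
every component $C'$ there is $b\preceq_Ca$ with $(x,C',b)\in L$. If
$C$ is a disjunction, this holds for at least one component.
\item[(R3)] If $C=\hearts(C_1,\dots,C_\ell)$, then
$\gamma(x)\in\sem\hearts_X(U_1,\dots,U_\ell)$, where
\[ U_j=\{y\in X\mid (y,C_j,b)\in L \text{ for some } b\le a\}. \]
\end{itemize}
The ranking is \emph{single-valued} if each pair $(x,C)$ has at most
one rank. In that case we write $\Delta_x$ for the set of formulas
that have a rank at $x$, and $r_x(C)$ for this rank.
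\end{defi}

\begin{lem}\label{lem:exist}
Every model has a single-valued ranking in which $\Delta_x$ contains
all formulas of $\Cl$ that are true at $x$.
\end{lem}

\begin{proof}
For a monotone map $f$ on $\Pow(X)$ put
$f^\beta=\bigcup_{\beta'<\beta}f(f^{\beta'})$. Choose an ordinal
$\kappa$ such that $f^\kappa$ is the least fixpoint of $f$ for all
such $f$. Given a tuple $\alpha\in(\kappa+1)^d$, define sets
$W_1^\alpha,\dots,W_d^\alpha$ in turn. Let $f_i(U)$ be the truth set
of $B_i$ when $p_i$ is interpreted as $U$ and $p_j$ as $W_j^\alpha$
for $j<i$. Let $W_i^\alpha$ be $f_i^{\alpha_i}$ if $\eta_i=\mu$, and
the greatest fixpoint of $f_i$ if $\eta_i=\nu$. Note that $f_i$
depends only on $\alpha_1,\dots,\alpha_{i-1}$.

For $C\in\Cl$, define $\sem C^\alpha$ by $\sem{F_i}^\alpha=W_i^\alpha$
and the ordinary clauses for literals, connectives and modalities.
Then $\sem C^{(\kappa,\dots,\kappa)}=\sem C$. Moreover,
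\begin{equation}\label{eq:unfold}
 \sem{B_i^*}^\alpha=f_i(W_i^\alpha)
 \qquad\text{if $\alpha_j=\kappa$ for all $j>i$.}
\end{equation}
Indeed, each fixpoint subformula $\eta_jp_j.B_j$ of $B_i$ has $j>i$,
so $W_j^\alpha$ is its exact value when the enclosing variables $p_k$
are interpreted as $W_k^\alpha$.

Put $C\in\Delta_x$ if $x\in\sem C^\alpha$ for some $\alpha$, and let
$\alpha(x,C)$ be the lexicographically least such tuple. Let
$r_x(C)_k$ be the position of the length-$k$ prefix of $\alpha(x,C)$
in the lexicographic well-order of $(\kappa+1)^k$. Thus
$y\in\sem{C'}^{\alpha(x,C)}$ implies $r_y(C')\le r_x(C)$. This gives
(R2) for conjunctions and disjunctions and, by monotonicity, (R3).
Condition (R1) is clear.

It remains to treat $C=F_i$. Let $\alpha=\alpha(x,F_i)$, so that
$x\in W_i^\alpha$. If $\eta_i=\mu$, choose $\beta<\alpha_i$ with
$x\in f_i(f_i^\beta)$. If $\eta_i=\nu$, let $\beta=\alpha_i$. By
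\eqref{eq:unfold}, $x\in\sem{B_i^*}^{\alpha'}$ for
$\alpha'=(\alpha_1,\dots,\alpha_{i-1},\beta,\kappa,\dots,\kappa)$. So
$\alpha(x,B_i^*)$ is lexicographically at most $\alpha'$, and hence
$r_x(B_i^*)\preceq_{F_i}r_x(F_i)$.
\end{proof}

The converse follows by applying this lemma to the negated formulas.

\begin{lem}\label{lem:truth}
If $(x,C,a)$ belongs to a ranking $L$, then $C$ is true at $x$.
\end{lem}

\begin{proof}
Negation maps $\Cl$ onto the closure of $\{\bar A\mid A\in\Gamma\}$
and commutes with taking components. Let $L'$ be the ranking that
Lemma~\ref{lem:exist} gives for this negated sequent. If $C$ is false
at $x$, then $(x,\bar C,a')\in L'$ for some $a'$. We show that any
such pair of triples leads to another one.

By (R1), $C$ is not a literal. If $C$ is a fixpoint formula, we unfold
it on both sides, using (R2). If one of $C$ and $\bar C$ is a
disjunction, we take the component that (R2) supplies on that side,
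and the corresponding conjunct on the other side. If
$C=\hearts(C_1,\dots,C_\ell)$, then (R3) gives
\[ \gamma(x)\in\sem\hearts_X(U_1,\dots,U_\ell)\cap
   \sem{\bar\hearts}_X(U_1',\dots,U_\ell'). \]
By monotonicity and the definition of the dual, we cannot have
$U_j\subseteq X\setminus U_j'$ for all $j$. So we can continue with
$C_j$ and $\bar{C_j}$ at some $y\in U_j\cap U_j'$.

The resulting infinite sequence contains infinitely many unfoldings,
because all other steps shorten the formula. Let $i$ be least such
that $F_i$ is unfolded infinitely often. One of $F_i$ and $\bar{F_i}$
is a least fixpoint. On that side, the $i$-th entry of the rank
eventually never increases, and it decreases infinitely often. This is
impossible.
\end{proof}

\section{Tableaux}\label{sec:tab}

We now recall the calculus of \cite{CKP} and relate it to rankings.
The calculus has one parameter, a set of rules for the modalities.

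\begin{defi}\label{def:rules}
A \emph{one-step sequent} is a finite set $\Theta$ of formulas
$\hearts(q_1,\dots,q_\ell)$ whose arguments are variables. A
\emph{one-step rule} $\Theta_0/P_1\cdots P_k$ consists of a one-step
sequent $\Theta_0$ in which no variable occurs twice, and sets $P_i$
of variables of $\Theta_0$. For a valuation $\tau$ of variables by
subsets of a set $X$, put
\[ \sem P_\tau=\bigcap_{q\in P}\tau(q)\subseteq X, \qquad
   \sem\Theta_\tau=\bigcap_{\hearts(q_1,\dots,q_\ell)\in\Theta}
   \sem\hearts_X(\tau(q_1),\dots,\tau(q_\ell))\subseteq TX. \]
A set $\Rules$ of one-step rules is \emph{one-step sound and complete}
if the following holds for all $\Theta$, $X$ and $\tau$:
$\sem\Theta_\tau\ne\emptyset$ iff, for every rule
$\Theta_0/P_1\cdots P_k$ in $\Rules$ and every renaming $\sigma$ with
$\Theta_0\sigma\subseteq\Theta$, some $\sem{P_i\sigma}_\tau$ is
nonempty. Here a renaming is any map from variables to variables.

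The set $\Rules$ is \emph{closed under contraction} if, for every rule
$\Theta_0/P_1\cdots P_k$ in $\Rules$ and every renaming $\sigma$,
there are a rule $\Theta_0'/P_1'\cdots P_{k'}'$ in $\Rules$ and a
renaming $\sigma'$ such that $\sigma'$ identifies no two formulas of
$\Theta_0'$, $\Theta_0'\sigma'\subseteq\Theta_0\sigma$, and each
$P_j'\sigma'$ contains some $P_i\sigma$.
\end{defi}

For Example~\ref{exa:K} one takes the rules
$\{\Diamond q_0,\Box q_1,\dots,\Box q_k\}/\{q_0,\dots,q_k\}$. In this
section and the next, $\Rules$ is one-step sound and complete and
closed under contraction. These are the hypotheses of
\cite[Theorem~5.18]{CKP}, where soundness is a standing assumption of
the section.

\begin{defi}
An \emph{application} at a sequent $\Delta$ has a numbered list of
\emph{conclusions}. Each conclusion comes with a \emph{trace relation}
from $\Delta$ onto it. There are three kinds of application.
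\begin{enumerate}
\item A non-atomic $C\in\Delta$, the \emph{principal} formula, is
replaced by its components. If $C$ is a disjunction, there are two
conclusions, one for each component; otherwise there is one. The trace
relation relates $C$ to the components that replace it, and every
other formula of $\Delta$ to itself.
\item A \emph{modal} application consists of a rule
$\Theta_0/P_1\cdots P_k$ in $\Rules$ and a substitution $\sigma$ that
identifies no two formulas of $\Theta_0$ and satisfies
$\Theta_0\sigma\subseteq\Delta$. Its $i$-th conclusion is $P_i\sigma$.
The trace relation relates $D\sigma$ to $q\sigma$ whenever
$D\in\Theta_0$ has the argument $q\in P_i$.
\item An \emph{axiom} applies if $\Delta$ contains a formula and its
negation. It has no conclusions.
\end{enumerate}
\end{defi}

\begin{defi}
A \emph{path} is a finite or infinite sequence
$\Gamma=\Delta_0,\Delta_1,\dots$, together with an application and a
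choice of conclusion leading from each $\Delta_t$ to $\Delta_{t+1}$. A
\emph{trace} on it is a sequence of formulas $C_t\in\Delta_t$ that
follows the trace relations. The trace \emph{unfolds} $F_i$ at time
$t$ if $C_t=F_i$ is principal. It is \emph{bad} if it unfolds some
$F_i$ infinitely often, and $\eta_i=\mu$ for the least such $i$.

A \emph{tableau} for $\Gamma$ is a finite rooted graph whose nodes are
labelled by sequents, the root by $\Gamma$. Each node whose label
admits an application carries one. For each conclusion of this
application, the node has an edge to a node labelled by that
conclusion. The tableau is \emph{closed} if every maximal finite path
from the root ends in an application without conclusions, and every
infinite path from the root has a bad trace.
\end{defi}

\begin{rem}\label{rem:defs}
These are the definitions of \cite{CKP}, with some details settled as
the proofs there require. An edge belongs to a definite conclusion, as
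in the proof of \cite[Theorem~5.5]{CKP}, and a modal rule without
conclusions counts as an axiom. In contraction closure, each new
conclusion must contain an old one. This is what
\cite[Proposition~5.15]{CKP} uses, although
\cite[Definition~5.6]{CKP} prints the two quantifiers the other way
round.

In \cite{CKP}, bad traces are defined by priorities. As usual, we
attach these to the binders of $\Gamma$: odd for $\mu$, even for
$\nu$, and weakly decreasing inwards. Listing the binders by
decreasing priority, outer ones first in case of a tie, gives our
definition, with one difference: \cite{CKP} counts the fixpoint
formulas that \emph{occur} infinitely often on a trace. For guarded
$\Gamma$, the only case treated there, this is equivalent. Indeed,
every non-modal step then reduces the total number of connectives and
binders outside the scope of modalities. So an infinite path has
infinitely many modal steps, and an infinite trace must unfold each
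fixpoint formula it meets before the next of these.
\end{rem}

We will use the assumptions on $\Rules$ only through the next lemma.
Given a sequent $\Delta$, take distinct variables $q_{C,j}$ and put
\[ \Theta_\Delta=\{\hearts(q_{C,1},\dots,q_{C,\ell})\mid
   C=\hearts(C_1,\dots,C_\ell)\in\Delta\}. \]
Since no variable occurs twice in the premise of a rule, the modal
applications at $\Delta$ correspond to those at $\Theta_\Delta$, by
the substitution $q_{C,j}\mapsto C_j$. A conclusion $P$ at
$\Theta_\Delta$ corresponds to the conclusion at $\Delta$ with trace
relation $\{(C,C_j)\mid q_{C,j}\in P\}$.

\begin{lem}\label{lem:onestep}
For every valuation $\tau$, we have
$\sem{\Theta_\Delta}_\tau\ne\emptyset$ iff every modal application at
$\Theta_\Delta$ has a conclusion $P$ with $\sem P_\tau\ne\emptyset$.
\end{lem}

\begin{proof}
From left to right this is one-step soundness. If
$\sem{\Theta_\Delta}_\tau=\emptyset$, completeness gives a rule and a
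renaming that match $\Theta_\Delta$ and whose conclusions all have
empty interpretation. Contraction turns them into an application with
the same property.
\end{proof}

Next we let ranks travel along the trace relations.

\begin{defi}
A \emph{cell} of $\Delta\subseteq\Cl$ is a pair $(C,k)$ with
$C\in\Delta$ and $1\le k\le d$. A \emph{ranked sequent} $(\Delta,r)$
assigns an ordinal to each of the at most $m$ cells of $\Delta$, or
equivalently a rank $r(C)$ to each $C\in\Delta$.

Consider an application at $\Delta$ and a conclusion $\Delta'$. Each
pair $(C,C')$ in the trace relation gives \emph{links}
$(C,k)\to(C',k)$. If $C=F_i$ is principal, there are links only for
$k\le i$, and the link for $k=i$ is \emph{strict} if $\eta_i=\mu$.
Otherwise there are links for all $k$, none of them strict. An
assignment $r'$ to the cells of $\Delta'$ \emph{follows} $r$ if
$r'(e')\le r(e)$ for all links $e\to e'$, with strict inequality for
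strict links.

A set $Z$ of ranked sequents is \emph{open} if, for every
$(\Delta,r)\in Z$, every application at $\Delta$ has a conclusion
$\Delta'$ such that $(\Delta',r')\in Z$ for some $r'$ that follows
$r$.
\end{defi}

Thus $r'$ follows $r$ iff, for all pairs $(C,C')$ in the trace
relation, $r'(C')\preceq_Cr(C)$ if $C$ is principal and
$r'(C')\le r(C)$ if it is not. Since every formula of a conclusion has
a predecessor, traces extend backwards to $\Gamma$. Hence
\begin{equation}\label{eq:bad}
\parbox{0.8\textwidth}{an infinite path has a bad trace iff it has an
infinite chain of links, starting at any time, of which infinitely
many are strict.}
\end{equation}

\begin{prop}\label{prop:open}\leavevmode
\begin{enumerate}
\item For every single-valued ranking of a model, the set
$\{(\Delta,r_x|_\Delta)\mid x\in X,\ \Delta\subseteq\Delta_x\}$ is
open.
\item If $(\Delta,r)$ belongs to an open set, then $\Delta$ is
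satisfiable.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\Delta\subseteq\Delta_x$. No axiom applies, by
Lemma~\ref{lem:truth}. For an application with a principal formula,
(R2) gives a suitable conclusion inside $\Delta_x$. For a modal
application, put
$\tau(q_{C,j})=\{y\mid C_j\in\Delta_y,\ r_y(C_j)\le r_x(C)\}$. Then
$\gamma(x)\in\sem{\Theta_\Delta}_\tau$ by (R3), so
Lemma~\ref{lem:onestep} gives a conclusion $P$ and a state
$y\in\sem P_\tau$. The corresponding conclusion at $\Delta$ lies in
$\Delta_y$, and on it $r_y$ follows $r_x|_\Delta$.

(2) We build a model whose set of states is the open set $Z$. Starting
from $z\in Z$, form a sequence
$z=(\Delta^z_0,r^z_0),(\Delta^z_1,r^z_1),\dots$ in $Z$ as follows. Go
through $\Cl$ cyclically. If the current formula is non-atomic and
belongs to the current sequent, make it principal and choose the next
term by openness. Otherwise repeat the current term. Along this
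sequence atomic formulas persist, and their ranks never increase. So
there is a term $(\Delta^z,r^z)$ from which on neither the atomic
formulas nor their ranks change.

Put $h(p)=\{z\mid p\in\Delta^z\}$. To define $\gamma(z)$, let
\[ \tau(q_{C,j})=\{(\Delta',r')\in Z\mid
   C_j\in\Delta',\ r'(C_j)\le r^z(C)\} \]
for the modal formulas $C\in\Delta^z$. By openness at $(\Delta^z,r^z)$
and Lemma~\ref{lem:onestep}, the set
$\sem{\Theta_{\Delta^z}}_\tau\subseteq TZ$ is nonempty. Let
$\gamma(z)$ be one of its elements.

We claim that the triples $(z,C,r^z_t(C))$, for $z\in Z$, $t\ge0$ and
$C\in\Delta^z_t$, form a ranking. Condition (R1) holds because no
axiom applies at $\Delta^z$. For (R2), a non-atomic $C$ becomes
principal at its next turn, and its rank does not increase before
then. For (R3), we have $r^z(C)\le r^z_t(C)$, so the triples with
$t=0$ show that $\tau(q_{C,j})\subseteq U_j$, and monotonicity
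applies. By Lemma~\ref{lem:truth}, each state $(\Delta,r)$ satisfies
$\Delta$.
\end{proof}

\section{The Tableau Game}\label{sec:game}

\begin{defi}
In the \emph{tableau game} for $\Gamma$, two players build a path. In
each round $\forall$ chooses an application at the current sequent,
and $\exists$ chooses one of its conclusions. A player who cannot move
loses. An infinite play is won by $\exists$ iff it has no bad trace.
\end{defi}

In \cite[Definition~5.3]{CKP}, a position also records the state of a
deterministic parity automaton that recognises this winning condition.
That state is determined by the preceding choices, so recording it
does not change the winner. We will not need the automaton.

\begin{thm}\label{thm:sound}
If $\Gamma$ is satisfiable, then $\exists$ has a winning strategy. If
$\exists$ has a winning strategy, then no tableau for $\Gamma$ is
closed.
\end{thm}

\begin{proof}
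If $\Gamma$ is satisfiable, then some $(\Gamma,r)$ lies in an open
set, by Lemma~\ref{lem:exist} and Proposition~\ref{prop:open}(1). Let
$\exists$ choose her conclusions, and ranks for them, by openness. She
can always move. By \eqref{eq:bad}, a bad trace would give an infinite
descending sequence of ordinals, so she wins. For the second claim,
$\forall$ defeats every strategy by following a closed tableau.
\end{proof}

For completeness, $\forall$ will have to make up ranks as he goes
along, and remember only their order. The \emph{order type} of an
assignment to the cells of a sequent is the total preorder that it
induces on these cells. Given a path, we assign rational
\emph{weights} $u_t$ to the cells of $\Delta_t$. We put $u_0=0$, and
let $u_{t+1}(e')$ be the least of the numbers
\[ t+1,\qquad u_t(e)\ \text{ for non-strict links } e\to e',\qquad
   u_t(e)-2^{-(t+1)}\ \text{ for strict links } e\to e'. \]
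Then $u_{t+1}$ follows $u_t$, in the same sense as for ordinals.

\begin{lem}\label{lem:weights}\leavevmode
\begin{enumerate}
\item The order type of $u_{t+1}$ depends only on the order type of
$u_t$, the application and the chosen conclusion.
\item If an infinite path has no bad trace, then the set of all
weights on it is well-ordered.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The values of $u_t$ are multiples of $2^{-t}$ and are at most $t$.
So $t+1$ lies above all of them, and $u_t(e)-2^{-(t+1)}$ lies below
$u_t(e)$ and above all smaller values of $u_t$. This determines how
all the listed numbers compare.

(2) For each cell at time $t+1$ that has an incoming link, keep one
link that attains the minimum. The cells at all times then form a
forest with finite levels, in which a root at time $t$ has weight $t$.
Along a branch, the weight changes only at strict links. If a cell at
time $t$ has weight $w$, then its descendants have weights in
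$(w-2^{-t},w]$.

Suppose that cells $e_0,e_1,\dots$ of the forest have weights
$v_0>v_1>\cdots$, and let $v\ge-1$ be the infimum. Their roots occur
before time $v_0+1$, so there are finitely many of these. By K\"onig's
lemma there is an infinite branch each of whose cells has infinitely
many $e_i$ among its descendants. The weight $w_t$ of this branch at
time $t$ then satisfies $v<w_t\le v+2^{-t}$. So $w_t$ is not
eventually constant, and the branch has infinitely many strict links.
By \eqref{eq:bad}, the path has a bad trace.
\end{proof}

We use Ramsey's theorem \cite{Ram} in the following form. If the
$m$-element subsets of $\Nat$ are coloured with finitely many colours,
then there is an infinite $H\subseteq\Nat$ whose $m$-element subsets
all have the same colour.

\begin{thm}\label{thm:complete}
If $\Gamma$ is unsatisfiable, then it has a closed tableau with at
most $2^nm^m$ nodes.
\end{thm}

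\begin{proof}
In this proof, all ranks have their entries in $\Nat$.

\emph{Step 1: refutations.} By recursion on the ordinal $\beta$, call
$(\Delta,r)$ \emph{refuted at stage $\beta$} if there is an
application at $\Delta$ such that, for every conclusion $\Delta'$ and
every $r'$ that follows $r$, the pair $(\Delta',r')$ is refuted at an
earlier stage. Let $\hgt(\Delta,r)$ be the least such $\beta$, and let
$\flat(\Delta,r)$ be an application that witnesses it. Put
$\flat(\Delta,r)=\bot$ if $(\Delta,r)$ is never refuted.

The ranked sequents that are never refuted form an open set. So every
$(\Gamma,r)$ is refuted, by Proposition~\ref{prop:open}(2). If
$r\le\tilde r$ pointwise, then whatever follows $r$ also follows
$\tilde r$. Hence
\begin{equation}\label{eq:mono}
 \hgt(\Delta,r)\le\hgt(\Delta,\tilde r)
 \qquad\text{if $r\le\tilde r$ and $(\Delta,\tilde r)$ is refuted.}
\end{equation}

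\emph{Step 2: forgetting the numbers.} Applications at $\Delta$ that
agree in their principal formula (if any) and their set of trace
relations are interchangeable in Step~1. So we may assume that $\flat$
takes only finitely many values. Given a total preorder $o$ on the
cells of $\Delta$ and an $m$-element set $J\subseteq\Nat$, let
$r_{o,J}$ send the $i$-th lowest class of $o$ to the $i$-th smallest
element of $J$. Colour $J$ by the function
\[ (\Delta,o)\mapsto\flat(\Delta,r_{o,J}). \]
There are finitely many colours, so Ramsey's theorem gives an infinite
homogeneous set $H$. Every $r$ with values in $H$ and order type $o$
equals $r_{o,J}$ for some $J\subseteq H$. For such $r$, therefore,
$\flat(\Delta,r)$ depends only on $\Delta$ and $o$. We denote it by
$\flat(\Delta,o)$.

\emph{Step 3: the tableau.} The nodes are pairs $(\Delta,o)$, labelled
by $\Delta$; there are at most $2^nm^m$ of them. The root is $\Gamma$
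with the order type of $u_0$. At a node with
$\flat(\Delta,o)\ne\bot$ we use the application $\flat(\Delta,o)$. A
conclusion $\Delta'$ leads to $(\Delta',o')$, where $o'$ is determined
by Lemma~\ref{lem:weights}(1). We keep only the nodes that are
reachable from the root.

Consider a finite path $(\Delta_0,o_0),\dots,(\Delta_t,o_t)$ from the
root. Its weights $u_0,\dots,u_t$ have the order types
$o_0,\dots,o_t$. Apply one strictly increasing map from the finite set
of all their values into $H$, and call the results $r_0,\dots,r_t$.
Then $\flat(\Delta_s,o_s)=\flat(\Delta_s,r_s)$, and $r_{s+1}$ follows
$r_s$. Since $(\Gamma,r_0)$ is refuted, induction on $s$ shows that
all $(\Delta_s,r_s)$ are refuted and that
\begin{equation}\label{eq:desc}
 \hgt(\Delta_0,r_0)>\hgt(\Delta_1,r_1)>\dots>\hgt(\Delta_t,r_t).
\end{equation}
In particular, every reachable node carries an application. So we have
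a tableau, and its maximal finite paths end in applications without
conclusions.

Suppose that some infinite path has no bad trace. Some sequent occurs
on it infinitely often, and the weights lie in a well-ordered set by
Lemma~\ref{lem:weights}(2). Every infinite sequence in a well-ordered
set has an infinite non-decreasing subsequence. Applying this to one
cell after another, we find $s<t$ with $\Delta_s=\Delta_t$ and
$u_s\le u_t$. For the path up to time $t$ we then have $r_s\le r_t$,
so \eqref{eq:mono} contradicts \eqref{eq:desc}.
\end{proof}

Theorems~\ref{thm:sound} and~\ref{thm:complete} form a cycle of
implications, which proves the characterisation of satisfiability.

\begin{thm}\label{thm:main}
Let $T$ be a monotone $\Lambda$-structure, and let $\Rules$ be
one-step sound and complete for $T$ and closed under contraction. For
every clean sequent $\Gamma$, the following are equivalent:
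\begin{enumerate}
\item $\Gamma$ is satisfiable;
\item $\exists$ has a winning strategy in the tableau game for
$\Gamma$;
\item no tableau for $\Gamma$ is closed. \qed
\end{enumerate}
\end{thm}

\section{Small Models}\label{sec:small}

This section does not involve the rules. An ordinary filtration
identifies states that satisfy the same formulas, and this may create
cycles on which a least fixpoint is unfolded forever. We prevent such
cycles by recording a little more about a state and by choosing its
representative minimally.

Fix a model $(X,\gamma,h)$ with a single-valued ranking. Let $V_x$ be
the set of ordinals that $r_x$ assigns to the cells of $\Delta_x$, so
that $|V_x|\le m$.

\begin{defi}
A \emph{queue} for $x$ is a list $\theta$ of all elements of $V_x$, in
any order and without repetition. The \emph{shape} of $(x,\theta)$
consists of the set $\Delta_x$, the map that sends each cell $e$ to
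the position of $r_x(e)$ in $\theta$, and the linear order on
positions given by the size of their entries.

For any state $y$, the \emph{update} $\theta\cdot y$ is the following
queue for $y$. Replace each entry of $\theta$ by the greatest element
of $V_y$ that does not exceed it, and remove the entry if there is no
such element. Then remove every entry that repeats an earlier one.
Finally, append the missing elements of $V_y$ in increasing order.
\end{defi}

For example, $\theta=(7,2,5,6)$ and $V_y=\{3,4,6,9\}$ give
$\theta\cdot y=(6,4,3,9)$. Here the second and the fourth entry of
$\theta$ are removed.

Let $S$ be the set of shapes of all pairs $(x,\theta)$. It has at most
$2^nm^mm!$ elements, so
\[ |S|\le N, \qquad\text{where } N=2^nm^{2m}. \]
For each $s\in S$, choose a pair $(x_s,\theta_s)$ of shape $s$ whose
queue is lexicographically least. Define $\pi_s\colon X\to S$ by
letting $\pi_s(y)$ be the shape of $(y,\theta_s\cdot y)$. Writing
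$\Delta_s=\Delta_{x_s}$, we have
\[ \pi_s(x_s)=s \qquad\text{and}\qquad \Delta_{\pi_s(y)}=\Delta_y. \]

To rank the shapes, we collect the inequalities to be preserved in a
graph. Its vertices are the pairs $(s,e)$, where $e$ is a cell of
$\Delta_s$. Whenever $y\in X$ and $e'$ is a cell of $\Delta_y$ with
$r_y(e')\le r_{x_s}(e)$, there is an edge from $(s,e)$ to
$(\pi_s(y),e')$. The edge is \emph{strict} if the inequality is
strict.

\begin{lem}\label{lem:cycle}
No closed walk in this graph contains a strict edge.
\end{lem}

\begin{proof}
Suppose that one does. At the vertex $(s,e)$, consider the queue
$\theta_s$ and \emph{mark} its entry $r_{x_s}(e)$. We traverse an edge
to $(s',e')$, given by a state $y$, in two moves.
\begin{itemize}
\item The \emph{update} passes to $\theta_s\cdot y$ and marks
$r_y(e')$. The marked value does not increase, and it decreases if the
edge is strict.
\item The \emph{jump} passes from there to $\theta_{s'}$ and marks
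$r_{x_{s'}}(e')$. Since the shape is the same, the position of the
mark and the relative order of the entries are preserved. By the
choice of $\theta_{s'}$, the queue does not increase
lexicographically.
\end{itemize}
Since the walk is closed, any quantity that never increases along it
is constant.

Call $j$ \emph{stable} if all the queues $\theta_s$ on the walk have
at least $j$ entries, and no update on the walk removes any of the
first $j$. The number $0$ is stable; let $j$ be the greatest stable
number. Neither kind of move increases the prefix of length $j$
lexicographically. So this prefix is the same tuple $(c_1,\dots,c_j)$
throughout.

The outcome of comparing the marked value with $c_k$ (less, equal or
greater) is preserved by jumps and does not increase in updates. So it
is constant too. As the marked value decreases in some update, it
never equals any $c_k$. Let $c$ be the least $c_k$ above the marked
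value, or $\infty$ if there is none.

At each moment, let $a$ be the marked value, and let $i$ be the first
position in the queue whose entry lies in the interval $[a,c)$. There
is such a position, because $a$ is an entry. We have $i>j$, because no
$c_k$ lies in $[a,c)$. Jumps preserve $i$. Now consider an update to a
state $y$, with new marked value $a'\le a$. Since $a'\in V_y$, the
entry at position $i$ is replaced by a value in $[a',c)$. This value
ends up at a position $\le i$, and at a position $<i$ if any of the
first $i$ entries is removed. So $i$ never increases and is therefore
constant, and no update removes any of the first $i$ entries. Thus $i$
is stable, which contradicts $i>j$.
\end{proof}

\begin{thm}\label{thm:small}
Let $T$ be a monotone $\Lambda$-structure and $\Gamma$ a satisfiable
clean sequent. Then $\Gamma$ is satisfied in a model with at most
$N=2^nm^{2m}$ states. This model has a single-valued ranking with
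entries in $\{0,\dots,mN\}$ such that $\Gamma\subseteq\Delta_s$ for
some state $s$.
\end{thm}

\begin{proof}
Apply the construction above to a model of $\Gamma$, with the ranking
from Lemma~\ref{lem:exist}. Define a model on $S$ by
\[ \gamma'(s)=T\pi_s(\gamma(x_s)), \qquad
   h'(p)=\{s\mid x_s\in h(p)\}. \]
Let $r'_s(e)$ be the greatest number of strict edges on a walk from
$(s,e)$. By Lemma~\ref{lem:cycle}, the strict edges of a walk start at
distinct vertices, so $r'_s(e)\le mN$. By construction,
\begin{equation}\label{eq:transfer}
 r_y(e')\le r_{x_s}(e)\quad\text{implies}\quad
 r'_{\pi_s(y)}(e')\le r'_s(e),
\end{equation}
and likewise with $<$ on both sides.

We check that the sets $\Delta_s$ and the maps $r'_s$ form a ranking.
Condition (R1) at $s$ is inherited from $x_s$. So is (R2), by
\eqref{eq:transfer} and its strict version with $y=x_s$. For (R3), let
$\hearts(C_1,\dots,C_\ell)\in\Delta_s$, and let $U_j\subseteq X$ and
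$U_j'\subseteq S$ be the sets that (R3) associates with this formula
at $x_s$ and at $s$. By \eqref{eq:transfer},
$U_j\subseteq\pi_s^{-1}U_j'$. Monotonicity gives
$\gamma(x_s)\in\sem\hearts_X(\pi_s^{-1}U_1',\dots,\pi_s^{-1}U_\ell')$,
and naturality gives
$\gamma'(s)\in\sem\hearts_S(U_1',\dots,U_\ell')$.

Finally, let $x$ satisfy $\Gamma$, and let $s$ be the shape of $x$
with any queue. Then $\Gamma\subseteq\Delta_s$, so $s$ satisfies
$\Gamma$ by Lemma~\ref{lem:truth}.
\end{proof}

\section{Complexity}

By Theorem~\ref{thm:small}, only exponentially many ranked sequents
matter. To search among them for an open set, we need access to the
modal rules. As in \cite{CKP}, the size of a formula counts its
subformula occurrences and adds the length of the code of each
occurrence of a modality. The size of a sequent is the sum of the
sizes of its formulas. In particular, $n\le\size(\Gamma)$.

\begin{defi}
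The set $\Rules$ is \emph{exponentially tractable} if modal
applications can be coded by strings over a fixed finite alphabet, of
length polynomial in the size of the instantiated premise
$\Theta_0\sigma$, so that the following can be decided in exponential
time: whether a given string codes an application at a given sequent,
and whether a given sequent is one of its conclusions.
\end{defi}

This is \cite[Definition~6.1]{CKP}, where the second test is phrased
for the $i$-th conclusion. One obtains our form by trying the
exponentially many $i$, as in the proof of \cite[Lemma~6.4]{CKP}.

\begin{thm}\label{thm:exptime}
Let $T$ be a monotone $\Lambda$-structure, and let $\Rules$ be
one-step sound and complete for $T$, closed under contraction and
exponentially tractable. Then satisfiability of sequents is decidable
in \textsc{Exptime}. So is the problem of whether $\exists$ wins the
tableau game for a clean sequent.
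\end{thm}

\begin{proof}
Rename bound variables so that the input $\Gamma$ is clean. Let $Z$
consist of all ranked sequents with entries in $\{0,\dots,mN\}$. There
are at most $2^n(mN+1)^m=2^{n^{O(1)}}$ of them. As long as some member
of $Z$ violates the condition for openness, delete it. Accept if some
$(\Gamma,r)$ remains.

The final set is open, so by Proposition~\ref{prop:open}(2) only
satisfiable sequents are accepted. Conversely, suppose that $\Gamma$
is satisfiable. By Theorem~\ref{thm:small} and
Proposition~\ref{prop:open}(1), some $(\Gamma,r)$ lies in an open
subset of the initial set. No member of this subset is ever deleted.

It remains to test one pair $(\Delta,r)$ in exponential time. Written
out, the members of $\Cl$ have size at most $\size(\Gamma)^{d+1}$. So
we can tabulate the closure, with its components, modal arguments and
complementary pairs, in exponential time. This deals with non-modal
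applications.

For the modal ones we use the sequent $\Theta_\Delta$, which has
polynomial size. By tractability we can list the modal applications at
$\Theta_\Delta$ and their conclusions, by trying all strings of the
relevant polynomial length and all sets of variables of
$\Theta_\Delta$. Each application must have a conclusion $P$ for which
$Z$ contains a pair $(\Delta',r')$ with
\[ \Delta'=\{C_j\mid q_{C,j}\in P\}
   \qquad\text{and}\qquad
   r'(C_j)\le r(C)\ \text{ for all } q_{C,j}\in P. \]
We check this by running through $Z$. The claim about the game follows
from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

We have reproved the completeness theorem, the small model property
and the complexity bound of \cite{CKP}, under the same assumptions on
the modalities and the rules. The work that was done by
determinisation and parity games is now done by
Lemma~\ref{lem:weights} and Theorem~\ref{thm:complete} for tableaux,
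and by Lemma~\ref{lem:cycle} for models. Their combinatorial parts
concern only the order of ranks and do not involve the functor.

We have not tried to optimise the exponents. Our bounds use the number
of bound variables where \cite{HS} uses the alternation depth, and the
elimination procedure always builds its whole search space, whereas
the algorithm of \cite{HS} can stop early.

\begin{thebibliography}{99}

\bibitem{CKP} C.~C\^irstea, C.~Kupke and D.~Pattinson.
\textsc{Exptime} tableaux for the coalgebraic $\mu$-calculus.
\emph{Logical Methods in Computer Science} 7(3:03), 2011.
arXiv:1105.2246.

\bibitem{FLV} G.~Fontaine, R.~Leal and Y.~Venema. Automata for
coalgebras: an approach using predicate liftings. In \emph{ICALP},
2010.

\bibitem{FL} O.~Friedmann and M.~Lange. Deciding the unguarded modal
$\mu$-calculus. \emph{Journal of Applied Non-Classical Logics} 23,
2013.

\bibitem{HS} D.~Hausmann and L.~Schr\"oder. Coalgebraic satisfiability
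checking for arithmetic $\mu$-calculi. \emph{Logical Methods in
Computer Science} 20(3), 2024. arXiv:2212.11055.

\bibitem{Jun} N.~Jungteerapanich. A tableau system for the modal
$\mu$-calculus. In \emph{TABLEAUX}, 2009.

\bibitem{KW} D.~K\"ahler and T.~Wilke. Complementation,
disambiguation, and determinization of B\"uchi automata unified. In
\emph{ICALP}, 2008.

\bibitem{Koz} D.~Kozen. A finite model theorem for the propositional
$\mu$-calculus. \emph{Studia Logica} 47, 1988.

\bibitem{KV} O.~Kupferman and M.~Y. Vardi. Safraless decision
procedures. In \emph{FOCS}, 2005.

\bibitem{LP} C.~L\"oding and A.~Pirogov. Determinization of B\"uchi
automata: unifying the approaches of Safra and Muller--Schupp. In
\emph{ICALP}, 2019. arXiv:1902.02139.

\bibitem{Mar} D.~A. Martin. Measurable cardinals and analytic games.
\emph{Fundamenta Mathematicae} 66, 1970.

\bibitem{MS} D.~E. Muller and P.~E. Schupp. Simulating alternating
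tree automata by nondeterministic automata: new results and new proofs
of the theorems of Rabin, McNaughton and Safra. \emph{Theoretical
Computer Science} 141, 1995.

\bibitem{NW} D.~Niwi\'nski and I.~Walukiewicz. Games for the
$\mu$-calculus. \emph{Theoretical Computer Science} 163, 1996.

\bibitem{Pra} V.~R. Pratt. Models of program logics. In \emph{FOCS},
1979.

\bibitem{Ram} F.~P. Ramsey. On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society} (2) 30, 1930.

\bibitem{SF} S.~Schewe and B.~Finkbeiner. Bounded synthesis. In
\emph{ATVA}, 2007.

\bibitem{Sti} C.~Stirling. A proof system with names for modal
mu-calculus. arXiv:1309.5129, 2013.

\bibitem{SE} R.~S. Streett and E.~A. Emerson. An automata theoretic
decision procedure for the propositional mu-calculus.
\emph{Information and Computation} 81, 1989.

\bibitem{Stu} T.~Studer. On the proof theory of the modal mu-calculus.
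\emph{Studia Logica} 89, 2008.

\end{thebibliography}

\end{document}
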